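# Truthful Schedule Requests at Polylogarithmic Cost: Airport Scheduling Interventions with Lotteries and Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduling interventions at congested airports start from the flight times that airlines request, and airlines can gain by distorting these requests. We ask how much efficiency must be given up to prevent this. We consider $A$ airlines, each with any number of equally valued, unconnected flights, under arbitrary per-period scheduling limits. A mechanism may penalize airlines but not subsidize them, and every penalty counts as a loss. We construct a mechanism that is strategyproof in expectation and whose expected displacement plus penalties is $O(\log^{12}A)$ times the minimum displacement. The Vickrey–Clarke–Groves auction and the random-priority lottery both lose polynomial factors. Two further results mark the limits of this guarantee: (i) if truthful requests must remain optimal for every realization of the lottery, the best factor is $2^{\Theta(\sqrt{\log A})}$; and (ii) if airlines also report private flight valuations through credits, it is exactly $A$.

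*Keywords:* airport demand management, mechanism design, strategyproofness, money burning, assignment on a line

## 1. Introduction

When more flights are requested in a period than an airport can accommodate, some must be moved. Jacquillat and Vaze (henceforth JV) propose non-monetary mechanisms that choose these moves efficiently and share them equitably. They take the airlines' inputs to be truthful, observe that airlines might overstate their peak-hour needs, and leave the analysis of such behavior open. A schedule that is optimal for distorted requests may, however, be poor for the true ones. This paper bounds the cost of making truthful requests a dominant strategy. We first review incentives in slot allocation (Section 1.1) and strategyproof assignment (Section 1.2), and then state our contributions (Section 1.3).

### 1.1. Incentives in Airport Slot Allocation

Optimization-based slot mechanisms now incorporate fairness and airline preferences (JV; Fairbrother et al., 2020). Incentives have been studied mostly for the day of operations. Schummer and Abizada (2017) establish conflicts between incentives and Pareto efficiency in landing slot problems. Baek and Balakrishnan (2019) exhibit profitable manipulations of two reallocation schemes.

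Auctions remove such manipulations, but their payments can far exceed the displacement being allocated. We therefore count payments as losses, as in the money-burning model of Hartline and Roughgarden (2008). This places monetary and non-monetary mechanisms on one scale, the total burden on the airlines.

### 1.2. Strategyproof Assignment

With one flight per airline and no penalties, our problem is the facility assignment problem of Caragiannis et al. (2016), restricted to a line. For $n$ agents in a metric space, they show that serial dictatorship has approximation ratio $2^n-1$, and that its random-order version has a ratio between $n^{0.26}$ and $n$. We are not aware of an earlier polylogarithmic guarantee on the line without added capacity, even with penalties and single flights.

Anari et al. (2023) and Charikar et al. (2026) study mechanisms that observe only rankings. The latter prove a $2^{\Omega(\sqrt{\log n})}$ lower bound for those that are truthful in expectation. One of our lower bounds has the same form. It applies to mechanisms that observe the requested times and may impose penalties, but it needs a stronger incentive requirement.

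We borrow several tools. Abebe et al. (2020) serve agents in random batches to obtain a truthful matching mechanism. Tracking an optimal assignment of past requests, and hard instances with doubling distances, come from online matching (Kalyanasundaram and Pruhs, 1993). We also use substitutability in assignment problems (Shapley, 1962), lattice arguments (Topkis, 1978), and a smoothing step modeled on growing sandpiles (Aronsson et al., 1996).

### 1.3. Contributions

All results assume per-period limits and no network connections, as in JV's Section 4.1. Penalties are allowed and counted in full.

- **A polylogarithmic guarantee.** For equally valued flights, we give a mechanism that is strategyproof in expectation and has ratio $O(\log^{12}A)$ (Theorem 1). An airline may misreport all its flights jointly. The bound does not depend on the number of flights, the number of periods, or the limits.

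- **A separation between two uses of lotteries.** In the same setting, the best ratio of a lottery over deterministic strategyproof mechanisms is $2^{\Theta(\sqrt{\log A})}$ (Proposition 2). Unlike the separation of Dobzinski and Dughmi (2009) for auctions, this one places no limit on computation or communication.

- **The exact cost of credits.** If airlines also have private valuations, normalized as in JV's credit mechanism, the best ratio is exactly $A$ under either incentive requirement (Proposition 3).

- **A non-monetary implementation.** If flights can be moved to arbitrarily late periods, penalties can be replaced by rescheduling. This preserves strategyproofness in expectation, at an arbitrarily small additive loss (Proposition 1).

The bound in Theorem 1 is asymptotic, and its constants are too large for direct use at an airport. It concerns total cost, and does not guarantee equity or a small maximum displacement.

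### 1.4. Outline

Section 2 presents the model and Section 3 the mechanisms. Section 4 proves the performance bounds. Section 5 concludes. The Appendix proves four supporting lemmas.

## 2. Base Model of Strategic Scheduling

### 2.1. Formulation

**Inputs.** The periods are $\mathcal T=\{1,\dots,T\}$, and period $t$ has an integer limit $\Lambda_t\ge0$. There are $A\geq 2$ airlines. Airline $a$ operates a nonempty set $\mathcal F_a$ of flights, and there are $F\le\sum_t\Lambda_t$ flights in all. These data are public. The preferred period $t_i\in\mathcal T$ of flight $i$ is known only to its airline.

**Variables.** From the reports, a mechanism selects a period $y_i$ for each flight, respecting the limits, and a penalty $p_a\ge0$ for each airline. It may randomize. Periods are assigned to specific flights, and no flight is eliminated.

**Objective.** The cost of airline $a$ is
$$\sum_{i\in\mathcal F_a}|y_i-t_i|+p_a .$$
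Let $\Delta^*$ be the minimum total displacement. A mechanism has *ratio* $r$ if, under truthful reports, the expected sum of the airlines' costs is at most $r\Delta^*$ on every instance.

**Incentives.** A mechanism is *strategyproof in expectation* if reporting truthfully minimizes each airline's expected cost, whatever the others report. It is *universally strategyproof* if it is a report-independent lottery over deterministic strategyproof mechanisms.

### 2.2. Limitations of Existing Mechanisms

JV's mechanisms first minimize the largest displacement, and this already makes them manipulable. Take limits $(1,0,0,1)$ and two single-flight airlines. When both request period 1, one of them obtains it with positive probability. Suppose that this airline truly prefers period 2 and the other prefers period 1. A truthful report sends it to period 4, so it gains by requesting period 1.

The Vickrey–Clarke–Groves (VCG) auction is strategyproof but expensive. Suppose that $A$ single-flight airlines request a period of limit $A-1$, next to a free period. Then $\Delta^*=1$, while every airline bears cost 1.

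### 2.3. Penalties without Money

A penalty can be a fee, or a burden in kind such as an assigned gate hold. Proposition 1 shows that rare, large displacements can also play this role.

**Proposition 1.** *Suppose that each period after $T$ can also take one flight. For every mechanism that is strategyproof in expectation and every $\zeta>0$, there is a penalty-free mechanism, strategyproof in expectation, whose expected total displacement is at most the original expected total cost plus $\zeta$.*

**Proof.** Number the flights $1,\dots,F$ and run the original mechanism. With probability $1-\varepsilon$, use its schedule. Otherwise, place flight $i\in\mathcal F_a$ in period $T+i+FN_i$, where $N_i$ is a random nonnegative integer of mean $(1-\varepsilon)p_a/(\varepsilon F|\mathcal F_a|)$. These periods are distinct.

The expected displacement of airline $a$ is $1-\varepsilon$ times its original expected cost, plus $\varepsilon\sum_{i\in\mathcal F_a}(T+i-t_i)$. The last term does not depend on the reports, and it vanishes as $\varepsilon\to0$. $\square$

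## 3. Mechanisms for Strategic Scheduling

### 3.1. Notation

A *load* is a nonnegative real vector indexed by $\mathcal T$, and $|x|$ denotes its total mass. For a vector $z$ whose entries sum to zero, let
$$\|z\|=\sum_{s=1}^{T-1}\Big|\sum_{t\le s}z_t\Big|.$$
For loads of equal mass, $\|\mu-x\|$ is the minimum cost of transporting $\mu$ to $x$ at unit cost $|t-y|$. For $|\mu|\le|\nu|$, define
$$\mathcal X(\mu,\nu)=\{x:0\le x\le\nu,\ |x|=|\mu|\},\qquad V(\mu,\nu)=\min_{x\in\mathcal X(\mu,\nu)}\|\mu-x\|.$$
If $\mu$ counts all the requests, then $\Delta^*=V(\mu,\Lambda)$, by integrality of transportation problems.

### 3.2. Tickets and Batch Auctions

A *ticket system* has a load $\nu$, called its supply. A ticket with *label* $y$, where $\nu_y>0$, consists of a lottery $\beta_y$ over periods and a surcharge $s_y\ge0$. Its cost to a flight that prefers period $t$ is
$$d(t,y)=\sum_u\beta_y(u)|t-u|+s_y .$$
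This function is 1-Lipschitz in $t$. The system *occupies* the capacity $\sum_y\nu_y\beta_y$. It is *$\theta$-accurate with base $\pi:\mathcal T\to\mathbb R_+$* if, for all $t$ and all labels $y$,
$$\big|\,d(t,y)-\pi(t)-|t-y|\,\big|\le\theta\,|t-y|. \tag{1}$$
Up to a charge that no choice can affect, a ticket then behaves like a slot at its label. The *plain* system has supply $\Lambda$, no surcharges, and $\beta_y$ concentrated on $y$. It is 0-accurate with base 0.

An *auction* for a set $B$ of airlines assigns their flights to tickets, fractionally if necessary, at minimum total reported cost $W(B)$. Airline $a$ is penalized by its surcharges plus its VCG payment. That payment is the other airlines' cost in the assignment minus $W(B\setminus a)$, and it is nonnegative.

The airline's total cost is thus its true ticket cost, plus the others' reported ticket costs, minus a term that it cannot influence. A truthful report minimizes this (Groves, 1973), and yields $W(B)-W(B\setminus a)$.

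> **Mechanism 1: Batch Auction Mechanism (BAM), with parameter $\eta\in(0,1)$**
>
> Order the airlines uniformly at random, and start from the plain system.
>
> While $m>0$ airlines remain, hold an auction for all but the last $\lfloor\eta m\rfloor$ of them. Use an integral optimum, and remove the tickets assigned.

The capacity that waiting airlines leave free keeps payments low. The drawback is that a batch ignores their needs, which can double their optimal cost in each round.

### 3.3. The Hedged Ticket Mechanism

Consider a flight that lies midway between two available periods, each at distance $L$. If we provide for it on one side and it chooses the other, the remaining supply is misplaced by $2L$. If we provide half a unit on each side, the error is $L$ whichever it chooses. Our mechanism applies this hedge to the whole schedule. Slots cannot be moved, but supply can: a label gains a little supply when distant capacity is mixed into its tickets.

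Let $k\ge5$ be the least integer with $k^{9k}>A$, and set
$$\sigma=k^{-3},\qquad\lambda=k^{-6},\qquad\eta=k^{-9},\qquad\gamma=\frac{k+1}{k-1}.$$
For $i=1,\dots,k+1$, let $\omega_i=(2i-k-2)/k^2$. These values are equally spaced from $-1/k$ to $1/k$. Define
$$c_i(\mu,x)=\|\mu-x\|-\omega_i\sum_t t\,(\mu_t-x_t).$$
This is the minimum transportation cost for the tilted unit cost $|t-y|-\omega_i(t-y)$.

A *hedge* of $(\mu,\nu)$ is the average of loads $x_1,\dots,x_{k+1}$, where $x_i$ is any minimizer of $c_i(\mu,\cdot)$ on $\mathcal X(\mu,(1+\lambda)\nu)$.

> **Mechanism 2: Hedged Ticket Mechanism (HTM)**
>
> Order the airlines uniformly at random, and start from the plain system, with $\nu_1=\Lambda$. In round $j$, with $m>0$ airlines remaining:
>
> 1. *Forecast.* Let $S_j\le\Lambda$ be the load of a minimum-displacement schedule for the requests of the airlines already served. Set $P_j=\Lambda-S_j$, so that $|P_j|=|\nu_j|$.
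> 2. *Hedge.* Compute a hedge $\bar x$ of $(P_j,\nu_j)$.
> 3. *Relabel.* Apply Lemma 4 with target $\bar x$, obtaining a system with supply $\nu'$.
> 4. *Auction.* Hold an auction for all but the last $\lfloor\eta m\rfloor$ remaining airlines. If $X$ is the load of tickets assigned, set $\nu_{j+1}=\nu'-X$.
>
> Finally, draw a feasible schedule in which each flight has the distribution specified by its tickets.

Ties in steps 1–3 are broken without using the reports of the remaining airlines. There are at most $k$ rounds, because $\eta^kA<1$. Each round solves transportation problems and one convex quadratic program.

## 4. A Theoretical Discussion on the Cost of Strategyproofness

### 4.1. Strategyproofness in Expectation

Theorem 1 is our main result. Its proof shows that hedging reduces the growth factor per round from 2 to $1+O(1/k)$.

**Theorem 1.** *For equally valued, unconnected flights and any limits, the HTM is feasible and strategyproof in expectation. Its expected total displacement plus penalties is $O(k^{12})\Delta^*$. In particular, its ratio is $O(\log^{12}A)$.*

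**Proof.** *Feasibility and incentives.* Relabeling preserves the occupied capacity. The assigned tickets therefore define a fractional schedule within the limits $\Lambda$. By integrality of the transportation polytope, this is a mixture of feasible schedules, so the final draw exists.

An airline's expected cost is determined in its own auction. The tickets offered there depend only on the reports of earlier batches. A truthful report is therefore optimal.

*One round.* Assume truthful reports. Let $\mu_j$ count the requests of the airlines remaining at the start of round $j$, and define
$$V_j=V(\mu_j,\nu_j),\qquad K_j=\|P_j-\nu_j\|.$$
Thus $V_1=\Delta^*$ and $K_1=0$. We condition on the earlier rounds. All implicit constants below are absolute.

Lemma 3(a) gives $\|\bar x-P_j\|\le\gamma K_j$, so $\|\bar x-\nu_j\|\le3K_j$. By Lemma 4,
$$\|\nu'-\bar x\|\le\xi:=3K_j/k^3. \tag{2}$$
Each relabeling adds $6\sigma$ to the accuracy parameter. Every system used is therefore $\theta$-accurate with $\theta=6/k^2<1/3$.

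We first relate the forecast to the remaining requests. Let $S^*$ be the load of an optimal schedule for all the flights. The requests already served, $\mu_1-\mu_j$, are within distance $\Delta^*$ of $S_j$. Lemma 1(b) then gives
$$V(\mu_j,P_j)\le\|\mu_j+S_j-S^*\|\le2\Delta^*.$$
Choose a load $\tilde\mu\le P_j$ with $\|\mu_j-\tilde\mu\|\le2\Delta^*$. Then $V(\tilde\mu,\nu_j)\le V_j+2\Delta^*$.

By Lemma 2(a), applied to each tilted cost, there is a hedge $\tilde x$ of $(\tilde\mu,\nu_j)$ with $\tilde x\le\bar x$. By Lemma 3(a),
$$G:=\|\mu_j-\tilde x\|\le2\Delta^*+\gamma(V_j+2\Delta^*)=O(V_j+\Delta^*). \tag{3}$$

Before the batch is drawn, fix a fractional assignment of the remaining flights with load $\tilde x$ and displacement $G$. Write $G=G_{\rm in}+G_{\rm out}$ for the shares of the batch and of the waiting airlines. Let $\alpha$ be the load of the waiting airlines in this assignment. Each airline waits with probability at most $\eta$, so
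$$E[G_{\rm out}]\le\eta G,\qquad E[\alpha]\le\eta\tilde x\le2\eta\nu_j. \tag{4}$$

Let $\mu_B=\mu_j-\mu_{j+1}$ count the batch's requests. By (2) and Lemma 1(a), $V(\mu_B,\nu')\le G_{\rm in}+\xi$. The base in (1) does not affect the auction's choice. Hence
$$\|\mu_B-X\|\le\frac{1+\theta}{1-\theta}(G_{\rm in}+\xi)\le G_{\rm in}+3\theta G+2\xi. \tag{5}$$

Lemma 1(a) also provides loads $\hat X\le\bar x$ and $x'\le\nu'$ with $\|\hat X-X\|\le\xi$ and $\|x'-\tilde x\|\le\xi$. Set $z=\hat X+\alpha$. Then $z\in\mathcal X(\tilde\mu,(1+\lambda)\nu_j+\alpha)$. Since $\|\mu_{j+1}-\alpha\|\le G_{\rm out}$, (5) implies
$$\|z-\mu_j\|\le G+3\theta G+3\xi .$$
Replacing $\mu_j$ by $\tilde\mu$ changes each distance by at most $2\Delta^*$, so
$$\|z-\tilde\mu\|-\|\tilde x-\tilde\mu\|\le4\Delta^*+3\theta G+3\xi. \tag{6}$$

*The recursions.* By Lemma 1(b),
$$V_{j+1}\le\|\mu_{j+1}+X-x'\|\le G_{\rm out}+\|z-\tilde x\|+2\xi .$$
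We apply Lemma 3(b) to the hedge $\tilde x$, using (4) and (6):
$$E[V_{j+1}]\le\eta G+2\xi+\big(1+O(1/k)\big)(V_j+2\Delta^*)+k(4\Delta^*+3\theta G+3\xi).$$
Substituting (2) and (3), we obtain, for an absolute constant $C$,
$$E[V_{j+1}]\le(1+C/k)V_j+CK_j/k^2+Ck\Delta^*. \tag{7}$$

For the forecast, we have
$$P_{j+1}-\nu_{j+1}=(P_j-\nu')-(S_{j+1}-S_j-\mu_B)+(X-\mu_B).$$
The three terms have norms at most $\gamma K_j+\xi$, $2\Delta^*$ and $2(G+\xi)$, respectively. Increasing $C$ if necessary,
$$K_{j+1}\le(1+C/k)K_j+CV_j+C\Delta^*. \tag{8}$$

Let $Y_j=V_j+K_j/k$. Then (7) and (8) give
$$E[Y_{j+1}]\le(1+2C/k)Y_j+2Ck\Delta^* .$$
Iterating over at most $k$ rounds yields the unconditional bounds
$$E[V_j]=O(k^2)\Delta^*,\qquad E[K_j]=O(k^3)\Delta^*. \tag{9}$$

*The total cost.* Split each ticket cost into the base $\pi(t)$ and the remainder, which lies in $[0,2|t-y|]$. Removing the base changes neither the assignment nor the VCG payments. For the remainder, all the remaining airlines can be assigned to $\nu'$ at cost at most $2(G+\xi)$. By Lemma 2(b), the batch's expected cost, excluding the base, is at most $2k^9(G+\xi)$.

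Round $j$ raises the base by the function $\rho$ of Lemma 4. Every remaining flight eventually pays this increase once. Since $\rho$ is nonnegative and $4\sigma$-Lipschitz, the resulting charge is
$$\rho\cdot\mu_j\le\rho\cdot\tilde x+4\sigma G\le\rho\cdot\bar x+G\le24K_j+G.$$
By (2), (3) and (9), each round contributes $O(k^{11})\Delta^*$ in expectation. Summing over the rounds completes the proof. $\square$

### 4.2. Universal Strategyproofness

The HTM remains strategyproof if the order of the airlines is announced, but it relies on the final draw being unknown. Proposition 2 shows that such reliance is necessary for a polylogarithmic ratio. Logarithms here are to base 2.

**Proposition 2.** *For equally valued, unconnected flights, with penalties allowed and counted, the best ratio of a universally strategyproof mechanism lies between $2^{\sqrt{\log A}-O(\log\log A)}$ and $2^{2\sqrt{\log A}+2}$. The lower bound holds with one flight per airline.*

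**Proof.** *Upper bound.* Let $q=\lfloor\sqrt{\log A}\rfloor+1$, and run the BAM with $\eta=2^{-q}$. For each order, it is deterministic and strategyproof, and it ends within $q$ rounds.

Define $\mu_j,\nu_j,V_j,\mu_B,X$ as above, and let $z$ attain $V_j$. Lemma 1(b) gives
$$V_{j+1}\le\|\mu_{j+1}+X-z\|\le\|X-\mu_B\|+\|\mu_j-z\|\le2V_j.$$
By Lemma 2(b), round $j$ costs at most $2^qV_j$ in expectation. The total is at most $4^q\Delta^*$.

*Lower bound.* Now let $q\ge2$ and $Q=q^22^q$ satisfy $2Q^q\le A$. Number the periods from 0, and set $\tau_i=(2q-i)2^i$ for $i=0,\dots,q$. This sequence is increasing, and $2\tau_i-\tau_{i+1}=2^{i+1}$.

Let $M_i=Q^i$ for $i<q$, and let $M_q=A-\sum_{i<q}M_i\ge Q^q$. Period 0 has limit 1, period $\tau_i$ has limit $M_i$ for $i\ge1$, and all other limits are zero. The limits sum to $A$, so some airline must receive period 0.

Divide the airlines uniformly at random into groups of sizes $M_0,\dots,M_q$, with group $i$ preferring $\tau_i$. Then $\Delta^*\le\tau_0=2q$. Suppose that a universally strategyproof mechanism has ratio $r<2^{q-2}$.

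Fix $i<q$. For an airline $a$ in group $i$, change its report to $\tau_{i+1}$, keeping the mechanism's random choices fixed. Let $Z_a$ be its resulting cost, evaluated as if $\tau_{i+1}$ were its true preference. Its true cost under this deviation is at most $Z_a+\tau_{i+1}-\tau_i$. If it receives period 0 when truthful, strategyproofness therefore requires $Z_a\ge2^{i+1}$.

The changed profile has optimum at most $\tau_0+\tau_{i+1}-\tau_i\le\tau_{i+1}$. If $a$ is drawn uniformly from group $i$, then, given the changed profile, $a$ is uniform among the $M_{i+1}+1$ airlines that request $\tau_{i+1}$. Hence
$$E\Big[\sum_{a\in\text{group }i}Z_a\Big]\le\frac{M_i}{M_{i+1}+1}\,r\tau_{i+1}\le\frac{r\tau_{i+1}}{Q}.$$
By Markov's inequality, group $i$ receives period 0 with probability at most $2qr/Q<1/(2q)$.

Group $q$ thus receives period 0 with probability greater than $1/2$. This gives $2qr>\tau_q/2=q2^{q-1}$, a contradiction. The largest admissible $q$ is $\sqrt{\log A}-O(\log\log A)$. $\square$

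### 4.3. Credit-based Flight Valuations

Suppose now that each airline also has private valuations $v_i>0$ with $\sum_{i\in\mathcal F_a}v_i=|\mathcal F_a|$. Its cost is $\sum_{i\in\mathcal F_a}v_i|y_i-t_i|+p_a$, and $\Delta^*$ is the minimum weighted displacement. Proposition 3 shows that no mechanism then improves on a single auction in the worst case. Koutsoupias (2014) obtains a related linear bound for machine scheduling without payments, where machines are bound by their declarations.

**Proposition 3.** *For unconnected flights with private normalized valuations, and with penalties counted, every mechanism that is strategyproof in expectation has ratio at least $A$. The deterministic VCG auction has ratio $A$.*

**Proof.** In the VCG auction, each airline bears at most $\Delta^*$. This gives the upper bound.

For the lower bound, take limits $(A-1,1,A)$ and a small $H>0$. Airline $a$ has one flight that prefers period 1, with valuation $v_a\in(0,H]$, and one that prefers period 3, with valuation $2-v_a$. Then $\Delta^*=\min_av_a$.

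Consider a mechanism of finite ratio $r$, and let $x_a$ and $y_a$ be the expected displacements of these two flights. We have $\sum_ax_a\ge1$ and $y_a\le r\Delta^*$. The airlines with $v_a=H$ contribute at most $r\Delta^*/H$ to $\sum_ax_a$.

Write $x_{ba}(u,s)$ for $x_b$ when $v_b=u$, $v_a=s$, and all other airlines have value $H$. By strategyproofness, the cost of airline $b$ is a lower envelope of affine functions of $u$. It is nonnegative, and its derivative is $x_b-y_b$ almost everywhere. At $u=H$, it is therefore at least $\int_0^Hx_{ba}(u,s)\,du-rsH$.

Let $s\in I=[H^3,H^2]$, and consider the profile in which only airline $a$ has value $s$ and all others have value $H$. Adding the airlines' costs gives
$$rs\ge s(1-rH)+\sum_{b\ne a}\Big(\int_Ix_{ba}(u,s)\,du-rsH\Big). \tag{10}$$

For $u,s\in I$, we have $x_{ba}(u,s)+x_{ab}(s,u)\ge1-rH$. With $L=\ln(1/H)$, it follows that
$$\iint_{I^2}\Big(\frac{x_{ba}(u,s)}{s^2}+\frac{x_{ab}(s,u)}{u^2}\Big)du\,ds\ge(1-rH)\iint_{I^2}\frac{du\,ds}{\max(u,s)^2}\ge2(1-rH)(L-1).$$
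Dividing (10) by $s^2$, integrating over $I$ and averaging over $a$, we obtain
$$rL\ge(1-rH)L+(A-1)\big[(1-rH)(L-1)-rHL\big].$$
Dividing by $L$ and letting $H\to0$ gives $r\ge A$. $\square$

## 5. Conclusion

For unconnected flights, and with penalties counted in full, the cost of truthful inputs depends on what is elicited and on how lotteries are used. Preferred times for equally valued flights can be elicited in expectation within a polylogarithmic factor of the optimum. Requiring truthfulness for every realization raises this factor to $2^{\Theta(\sqrt{\log A})}$. Eliciting credit-based valuations raises it to exactly $A$.

Three questions remain. The first is whether the ratio in Theorem 1 can be made constant. The second is whether it can be attained without penalties or late periods. The third is whether a comparable guarantee holds for JV's equity objective, the largest per-flight cost borne by any airline.

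## Appendix

Lemma 1 records two ways of restricting a transportation plan. The second is a fractional form of the familiar overlay of two matchings (see, e.g., Anari et al., 2023).

**Lemma 1.** *All vectors below are loads.*

*(a) If $|u|=|u'|$ and $x\le u$, then $V(x,u')\le\|u-u'\|$.*

*(b) If $x\le\nu$, $z\le\nu$ and $|z|=|x|+|\mu|$, then $V(\mu,\nu-x)\le\|\mu+x-z\|$.*

**Proof.** For (a), restrict an optimal plan from $u$ to $u'$ to the mass $x$. For (b), there is a plan of cost $\|\mu+x-z\|$ from $\mu+(x-z)^+$ to $(z-x)^+$. Restrict it to $\mu$, and note that $(z-x)^+\le\nu-x$. $\square$

Lemma 2 shows that optimal loads can be nested, and that an auction is inexpensive when some airlines wait.

**Lemma 2.** *Fix a supply $\nu$ and arbitrary nonnegative unit assignment costs.*

*(a) If $x$ is the load of an optimal assignment of a demand $P$, and $0\le\mu\le P$, then some optimal assignment of $\mu$ has load at most $x$.*

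*(b) Let $R$ be a set of $m\geq1$ airlines whose flights fit in $\nu$. Let $B\subseteq R$ be a uniformly random subset of size $m-\lfloor\eta m\rfloor$, where $\eta\in(0,1)$. Then*
$$E\sum_{a\in B}\big[W(B)-W(B\setminus a)\big]\le W(R)/\eta .$$

**Proof.** Represent assignments as flows from demand nodes, through labels, to a sink. The arc from label $y$ to the sink has capacity $\nu_y$. Let $f$ be optimal for a larger demand and $g$ for a smaller one.

Decompose $f-g$ into simple paths from demand nodes to the sink, and cycles, all agreeing in sign with $f-g$ on every arc. Adding any subfamily to $g$ keeps each arc flow between its values in $f$ and $g$.

Let $h$ be the sum of the cycles. Then $g+h$ is feasible for the smaller demand and $f-h$ for the larger, so $h$ has cost zero. Thus $g+h$ is optimal. It equals $f$ minus the paths, so its load is at most that of $f$. This proves (a).

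For (b), let the two demands be the flights of $R$ and of $S\subset R$. Adding to $g$ the paths that start at the flights of airline $a\notin S$ gives an assignment for $S\cup a$. Hence
$$\sum_{a\in R\setminus S}\big[W(S\cup a)-W(S)\big]\le W(R)-W(S)\le W(R).$$
Let $\ell=\lfloor\eta m\rfloor$ and draw $a$ uniformly from $B$. Given $S=B\setminus a$, the airline $a$ is uniform among the $\ell+1$ members of $R\setminus S$. The required expectation is therefore at most $\frac{m-\ell}{\ell+1}W(R)\le W(R)/\eta$. $\square$

Lemma 3 is the step that uses the linear order of time. The triangle inequality only places two nearly optimal loads within about $2V(\mu,\nu)$ of each other. The lemma places every nearly optimal load within about $V(\mu,\nu)$ of the hedge, even after a small random increase in capacity.

**Lemma 3.** *Use the parameters of Section 3.3. Let $\bar x$ be a hedge of $(\mu,\nu)$, and let $V=V(\mu,\nu)$.*

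*(a) $\|\bar x-\mu\|\le\gamma V$.*

*(b) Let $\alpha$ and $z$ be random loads with $E[\alpha]\le2\eta\nu$ and $z\in\mathcal X(\mu,(1+\lambda)\nu+\alpha)$. Then*
$$E\|z-\bar x\|\le\big(1+O(1/k)\big)V+k\big(E\|z-\mu\|-\|\bar x-\mu\|\big).$$

**Proof.** Let $n=k+1$. Represent a load $x$ of mass $|\mu|$ by its *profile* $Z(s)=\sum_{t\le s}(x_t-\mu_t)$. Writing $|Z|_1=\sum_s|Z(s)|$, its tilted cost is $|Z|_1-\omega_i\sum_sZ(s)$.

If two cumulative loads have increments in $[0,u_t]$, so do their pointwise minimum and maximum. The profiles of $\mathcal X(\mu,u)$ are therefore closed under both operations.

Let $Z_1,\dots,Z_n$ be the profiles of the minimizers that define $\bar x$. Since $|\omega_i|\le1/k$, comparison with a load attaining $V$ gives $|Z_i|_1\le\gamma V$. Averaging proves (a).

For $i<j$, replace $Z_i$ by $\min(Z_i,Z_j)$ and $Z_j$ by $\max(Z_i,Z_j)$. This lowers the sum of their tilted costs by $(\omega_j-\omega_i)\sum_s(Z_i(s)-Z_j(s))^+$. Optimality therefore forces
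$$Z_1\le Z_2\le\dots\le Z_n.$$

We next bound the benefit of the extra capacity. Let $U_i(u)$ be the minimum of $c_i(\mu,\cdot)$ on $\mathcal X(\mu,u)$, and set
$$e_i=U_i((1+\lambda)\nu)-U_i((1+\lambda)\nu+\alpha)\ge0.$$
The function $U_i$ is nonnegative, convex and nonincreasing. Jensen's inequality, followed by convexity along the ray through $\nu$, gives
$$E[e_i]\le U_i((1+\lambda)\nu)-U_i((1+\lambda+2\eta)\nu)\le\frac{2\eta}{\lambda}U_i(\nu)\le\frac{4V}{k^3}. \tag{11}$$

Now let $Z$ be the profile of $z$. Put $Z_0=-\infty$ and $Z_{n+1}=+\infty$, and define
$$M_i=\min\big(\max(Z,Z_i),Z_{i+1}\big),\qquad i=0,\dots,n.$$
Each $M_i$ is feasible for the capacity $(1+\lambda)\nu+\alpha$. Let $a_i=|M_i-Z_i|_1$ for $i\ge1$, and $b_i=|Z_{i+1}-M_i|_1$ for $i<n$. By the definition of $e_i$,
$$|M_i|_1-|Z_i|_1\ge\omega_ia_i-e_i,\qquad|M_i|_1-|Z_{i+1}|_1\ge-\omega_{i+1}b_i-e_{i+1}. \tag{12}$$

For each $j\in\{1,\dots,n\}$, telescoping at every coordinate gives the two identities
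$$|Z-Z_j|_1=\sum_{i\ge j}a_i+\sum_{i<j}b_i,$$
$$|Z|_1-|Z_j|_1=\sum_{i\ge j}\big(|M_i|_1-|Z_i|_1\big)+\sum_{i<j}\big(|M_i|_1-|Z_{i+1}|_1\big).$$
Subtract $k$ times the second from the first, apply (12), and average over $j$. The resulting coefficients of $a_i$ and $b_i$ are, respectively,
$$\frac in(1-k\omega_i)=\frac{2i(n-i)}{nk},\qquad\frac{n-i}{n}(1+k\omega_{i+1})=\frac{2i(n-i)}{nk}.$$
They vanish for $a_n$ and $b_0$, and they never exceed $n/(2k)$. Moreover,
$$\sum_{i=1}^{n-1}(a_i+b_i)=|Z_n-Z_1|_1\le2\gamma V.$$
Therefore
$$\frac1n\sum_j|Z-Z_j|_1\le\frac nk\gamma V+k\Big(|Z|_1-\frac1n\sum_j|Z_j|_1\Big)+2k\sum_ie_i.$$
By convexity of the norm, the left side is at least $\|z-\bar x\|$, and $\frac1n\sum_j|Z_j|_1\ge\|\bar x-\mu\|$. Taking expectations and using (11) proves (b), because $n\gamma/k+8n/k^2=1+O(1/k)$. $\square$

Finally, Lemma 4 moves the supply close to a prescribed target while keeping the tickets accurate. It spreads the cost of distant capacity over nearby labels, so that a flight gains little by changing labels to avoid that cost.

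**Lemma 4.** *Consider a $\theta$-accurate ticket system with supply $\nu$ and base $\pi$, where $\theta\le1$. Let $0\le x\le(1+\lambda)\nu$ with $|x|=|\nu|$, and let $D=\|x-\nu\|$. There is a system occupying the same capacity, with supply $\nu'$, such that:*

*(i) $|\nu'|=|\nu|$ and $\|\nu'-x\|\le\lambda D/\sigma$;*

*(ii) it is $(\theta+6\sigma)$-accurate with base $\pi+\rho$, where $\rho\ge0$ is $4\sigma$-Lipschitz and $\rho\cdot x\le8D$.*

**Proof.** Assume $D>0$, as otherwise no change is needed. Let $b=\min(\nu,x)$, so that $x\le(1+\lambda)b$. Let $g(y,z)$ be an optimal transportation plan from $(x-\nu)^+$ to $(\nu-x)^+$. Thus label $y$ needs the amount $g(y,z)$ from label $z$, and
$$\sum_{y,z}g(y,z)|y-z|=D,\qquad\sum_zg(y,z)\le\lambda b_y .$$

*Spreading.* Split each $g(y,z)$ into amounts $g(y,z,w)\ge0$ over labels $w$ with $b_w>0$, and set
$$h(w)=\frac1{b_w}\sum_{y,z}g(y,z,w)|y-z|.$$
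Then $\sum_wb_wh(w)=D$. Choose the split that minimizes
$$\frac12\sum_wb_wh(w)^2+\sigma\sum_{y,z,w}g(y,z,w)\,|y-z|\,|y-w|.$$
By the first-order conditions, $g(y,z,w)>0$ implies that $w$ minimizes $h(w)+\sigma|y-w|$.

This has two consequences. First, $h(w)\le h(w')+\sigma|w-w'|$ whenever $h(w)>0$. So $h$ is $\sigma$-Lipschitz on the support of $b$, and we extend it to a nonnegative $\sigma$-Lipschitz function on $\mathcal T$. Second, comparison with $w'=y$ gives
$$h(w)+\sigma|y-w|\le h(y)\quad\text{whenever }g(y,z,w)>0. \tag{13}$$

*Relabeling.* Call a triple of positive amount *retained* if $h(y)\le\sigma|y-z|$. For each retained triple, move the amount $g(y,z,w)$ of old tickets from label $z$ to label $w$. Let $\nu'$ be the resulting supply.

The mass of a retained triple misses its target $y$ by $|y-w|$, and that of any other triple misses it by $|y-z|$. In both cases the distance is at most $h(y)/\sigma$. Hence
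$$\|\nu'-x\|\le\frac{\lambda}{\sigma}\,h\cdot b=\frac{\lambda D}{\sigma},$$
which proves (i).

*Mixing.* For $\nu'_w>0$, define the new ticket $w$ as the proportional mixture of all the old tickets now at label $w$, including their surcharges. This preserves the occupied capacity. Let $q_z$ be the share of the mixture that was moved from label $z$.

At least $b_w$ old tickets remain at $w$. For retained triples, (13) gives $h(w)\le\sigma|y-z|$ and $|w-z|\le2|y-z|$. By the definition of $h(w)$, it follows that
$$\sum_zq_z\le\sigma,\qquad\sum_zq_z|w-z|\le2h(w).$$

The mixture costs $d(t,w)+r(t)$, where $r(t)=\sum_zq_z\,[d(t,z)-d(t,w)]$. The function $r$ is $2\sigma$-Lipschitz. By (1),
$$r(w)\le(1+\theta)\sum_zq_z|w-z|\le4h(w).$$
Add the nonnegative surcharge $4h(w)-r(w)$. The new cost $d'$ then satisfies
$$|d'(t,w)-d(t,w)-4h(t)|\le|r(t)-r(w)|+4|h(w)-h(t)|\le6\sigma|t-w|.$$
Taking $\rho=4h$ proves (ii), since $\rho\cdot x\le4(1+\lambda)\,h\cdot b\le8D$. $\square$

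## References

Abebe, R., Cole, R., Gkatzelis, V., Hartline, J., 2020. A truthful cardinal mechanism for one-sided matching. *Proceedings of SODA*.

Anari, N., Charikar, M., Ramakrishnan, P., 2023. Distortion in metric matching with ordinal preferences. arXiv:2305.12119.

Aronsson, G., Evans, L., Wu, Y., 1996. Fast/slow diffusion and growing sandpiles. *Journal of Differential Equations* 131.

Baek, J., Balakrishnan, H., 2019. A game-theoretic analysis of reallocation mechanisms for airport landing slots. *IEEE Transactions on Intelligent Transportation Systems*.

Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S., Hansen, K., Tan, Z., 2016. Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. arXiv:1602.08023.

Charikar, M., Haqi, A., Hastings, J., Huang, Y., Ramakrishnan, P., 2026. Sublinear metric distortion for matching. arXiv:2611.05777.

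Dobzinski, S., Dughmi, S., 2009. On the power of randomization in algorithmic mechanism design. *Proceedings of FOCS*.

Fairbrother, J., Zografos, K., Glazebrook, K., 2020. A slot-scheduling mechanism at congested airports that incorporates efficiency, fairness, and airline preferences. *Transportation Science* 54.

Groves, T., 1973. Incentives in teams. *Econometrica* 41.

Hartline, J., Roughgarden, T., 2008. Optimal mechanism design and money burning. *Proceedings of STOC*.

Jacquillat, A., Vaze, V. Inter-airline equity and airline collaboration in airport scheduling interventions. Working paper, Massachusetts Institute of Technology and Dartmouth College.

Kalyanasundaram, B., Pruhs, K., 1993. Online weighted matching. *Journal of Algorithms* 14.

Koutsoupias, E., 2014. Scheduling without payments. *Theory of Computing Systems* 54.

Schummer, J., Abizada, A., 2017. Incentives in landing slot problems. *Journal of Economic Theory* 170.

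Shapley, L., 1962. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9.

Topkis, D., 1978. Minimizing a submodular function on a lattice. *Operations Research* 26.
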